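# The Exact Range of Duality for Totally Balanced Packing and Covering Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng, Ibaraki and Nagamochi proved that if the covering game of a 0-1 matrix is totally balanced, then so is its packing game. We study the $k$-fold games, in which all demands and capacities equal $k$, and show that this implication holds for every matrix if and only if $k\le 3$. The positive part is due to Lovász. Our contribution is a counterexample for every $k\ge4$. This settles, for each $k$, a question of Lovász that Schrijver and Seymour answered negatively for $k=60$. We also show that an approximate form of the implication holds for all $k$, and that the duality from packing to covering holds only for $k=1$.

## 1 Introduction

The core of a cooperative game consists of the ways of sharing a joint cost or revenue to which no coalition can object. A game is totally balanced if such a sharing exists for every set of participants. When the values of coalitions come from an optimization problem, total balancedness is often a min-max relation in another form.

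Shapley and Shubik identified the totally balanced games with market games [12]. Owen obtained core allocations of linear production games from dual prices [10], and Kalai and Zemel studied the total balancedness of flow games [5]. Deng, Ibaraki and Nagamochi introduced the packing and covering games of a 0-1 matrix and described their cores by linear programming [3]. With Zang, they characterized total balancedness for several such games on graphs [4]. More recently, Vazirani approached cores through total dual integrality [13], and Czarnecki et al. considered integer-valued games whose payoffs must also be integers [1].

Our starting point is the pair of duality theorems in [2]. If the packing game of a matrix is totally balanced, then its covering game has a nonempty core [2, Theorem 3]. If the covering game is totally balanced, then so is the packing game [2, Theorem 4]. In the language of hypergraphs, both statements go back to Lovász [6, 7].

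Lovász also considered covers in which each row is covered $k$ times and packings in which each column is used at most $k$ times. He extended the second theorem to $k=2$ and $k=3$ [8, 9], and asked whether it extends to all $k$. Schrijver and Seymour gave a counterexample with $k=60$ [11]. They also proved a version of the first theorem for all $k$, under the stronger assumption that the hypothesis survives multiplication of columns as well as deletion. These are the closest earlier results that we know. They leave open the set of $k$ for which Lovász's question has a positive answer.

In this paper we show that this set is exactly $\{1,2,3\}$ (Theorem 4). Equivalently, a totally balanced $k$-fold covering game is guaranteed an integer core allocation exactly when $k\le3$. Two further results complete the picture. For every $k$, total balancedness of the covering game gives the packing game an imputation that pays each coalition at least half of its value (Theorem 2). In contrast, for $k\ge2$ and any prescribed $\ell$, total balancedness of the $k$-fold packing game does not give the $\ell$-fold covering game a nonempty core (Theorem 3).

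Sections 2 and 3 define the games and describe their cores. Section 4 presents the duality properties, and Section 5 constructs the games needed for Theorem 4.

## 2 $k$-fold Packing and Covering Games

Let $A$ be a 0-1 matrix without zero rows, with row set $M$ and column set $N$. We identify a row or a column with its support, and write $z(S)=\sum_{i\in S}z_i$. For $T\subseteq M$, let $A_T$ be the submatrix with row set $T$. For a positive integer $k$, put

$$\tau_k(T)=\min\{x(N): A_Tx\ge k\mathbf 1,\ x\in\mathbb Z_+^N\},$$

$$\nu_k(T)=\max\{z(T): z^tA_T\le k\mathbf 1^t,\ z\in\mathbb Z_+^T\}.$$

A *fractional cover* of $T$ is a real vector $x\ge0$ with $A_Tx\ge\mathbf 1$. Let $\tau^*(T)$ be the least total of such a vector. A *fractional $k$-packing* of $T$ is a real vector $z\ge0$ with $z^tA_T\le k\mathbf 1^t$. By linear programming duality, an optimal one has total $k\tau^*(T)$, and

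$$\nu_k(T)\le k\tau^*(T)\le\tau_k(T).$$

The *$k$-fold covering game* $Game_k(A,\min)$ is defined as follows.

1. The players are the rows.
2. The cost of $T\subseteq M$ is $v(T)=\tau_k(T)$.

The *$k$-fold packing game* $Game_k(A,\max)$ is defined similarly.

1. The players are the columns.
2. The revenue of $S\subseteq N$ is $v(S)=\nu_k(M[S])$, where $M[S]$ is the set of rows contained in $S$.

An *imputation* is a nonnegative vector on the players whose total is the value of the whole player set. It is in the *core* if no coalition pays more than its cost, or, in the packing game, if no coalition receives less than its revenue. A game is *totally balanced* if its restriction to every nonempty coalition has a nonempty core. The games in the duality theorems of [2] are those with $k=1$.

## 3 Properties of the Core

The description of the core in [3] carries over to the $k$-fold games with the same argument.

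**Lemma 1** *The subgame of $Game_k(A,\min)$ on $T$ has a nonempty core if and only if $\tau_k(T)=k\tau^*(T)$. In that case its core is the set of optimal fractional $k$-packings of $T$. The subgame of $Game_k(A,\max)$ on $S$ has a nonempty core if and only if $\nu_k(M[S])=k\tau^*(M[S])$.*

**Proof:** The rows of $T$ in any one column form a coalition of cost at most $k$. Thus a core vector is a fractional $k$-packing of total $\tau_k(T)$, which forces $\tau_k(T)=k\tau^*(T)$. Conversely, every fractional $k$-packing $z$ satisfies $z(T')\le\tau_k(T')$ for all $T'\subseteq T$.

In the packing game, each row is a coalition of revenue at least $k$. Thus a core vector is $k$ times a fractional cover of $M[S]$, which forces the stated equality. Conversely, every fractional cover $x$ of $M[S]$ satisfies $kx(S')\ge\nu_k(M[S'])$ for all $S'\subseteq S$. If the equality holds and $x$ is optimal, then $kx$ is in the core. □

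## 4 Duality Properties for Totally Balanced $k$-fold Games

We begin with the positive results. The next lemma and theorem follow the method of Lovász [8, 9], and we include proofs for completeness.

**Lemma 2** *Let $Game_k(A,\min)$ be totally balanced. Every nonempty $T\subseteq M$ has a subset $T_0$ with $\tau^*(T_0)=\tau^*(T)$ such that every optimal fractional $k$-packing of $T_0$ has all entries at least $1$.*

**Proof:** Take $T_0$ minimal with $\tau^*(T_0)=\tau^*(T)$, and let $z$ be optimal for $T_0$. For $i\in T_0$,

$$z_i\ge k\tau^*(T_0)-k\tau^*(T_0-\{i\}).$$

The right side is positive by minimality and is an integer by Lemma 1. □

**Theorem 1 (Lovász)** *If $k\le3$ and $Game_k(A,\min)$ is totally balanced, then so is $Game_k(A,\max)$.*

**Proof:** By Lemma 1, it suffices to find an integer optimal $k$-packing of each set $T_0$ given by Lemma 2. Let $z$ be an optimal vertex of the polytope of fractional $k$-packings of $T_0$. Suppose that the set $Y$ of rows with nonintegral entries is nonempty.

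A tight column that meets $Y$ contains at least two rows of $Y$, and each has entry greater than $1$. Hence it contains exactly two rows of $T_0$, and $k=3$. Regard these columns as the edges of a graph on $Y$.

If this graph is bipartite, we can perturb $z$ in opposite directions on its two color classes, so $z$ is not a vertex. Otherwise it has an odd cycle $C$, on which $z=3/2$. The restriction of $z$ to $C$, together with weight $1/2$ on the edges of the cycle, shows that $3\tau^*(C)=3|C|/2$. This is not an integer, contrary to Lemma 1. □

For arbitrary $k$, Lemma 2 gives an approximate duality whose error does not depend on the matrix.

**Theorem 2** *Let $j,k\ge1$, and let $Game_k(A,\min)$ be totally balanced. Then every subgame of $Game_{jk}(A,\max)$ has an imputation that pays each coalition at least $j/(j+1)$ times its revenue.*

**Proof:** Consider the subgame on $S$. We may assume that $T=M[S]$ is nonempty. Let $z$ be an optimal fractional $k$-packing of the set $T_0$ of Lemma 2. Since $jz_i\ge j$, we have $\lfloor jz_i\rfloor>\frac j{j+1}jz_i$. Therefore

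$$\nu_{jk}(T)>\frac j{j+1}\,jk\,\tau^*(T).$$

Let $x$ be an optimal fractional cover of $T$. Then $\nu_{jk}(T)x/\tau^*(T)$ is an imputation. It pays $S'\subseteq S$ at least $\frac j{j+1}jk\,x(S')\ge\frac j{j+1}\nu_{jk}(M[S'])$. □

We next consider the direction from packing to covering. Theorem 3 of [2] has no extension to $k\ge2$, even if the multiplicity of the covering game may be changed. In particular, multiplication of columns cannot be replaced by deletion in the positive result of [11]. As in the counterexample of [11], the rows below are complements of small sets.

**Theorem 3** *For every $k\ge2$ and $\ell\ge1$, there is a matrix $A$ such that $Game_k(A,\max)$ is totally balanced and $Game_\ell(A,\min)$ has an empty core.*

**Proof:** Put $r=\ell+1$. Let $N$ be the disjoint union of $N_1$ and $N_2$, with $|N_1|=r+1$ and $|N_2|=kr-1$. Let $\mathcal B$ consist of all $r$-subsets of $N_1$, all $r$-subsets of $N_2$, and one $r$-set with exactly one element in $N_1$. The rows of $A$ are the complements of the members of $\mathcal B$.

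The set $N$ can be partitioned into $k+1$ members of $\mathcal B$, so $\nu_k(M)\ge k+1$. The constant vector $1/(kr)$ is a fractional cover of total $(k+1)/k$. Hence $\nu_k(M)=k\tau^*(M)=k+1$.

Now let $S$ omit a column $j$. Some column $j'$ lies in no member of $\mathcal B$ together with $j$, and then every row of $M[S]$ contains $j'$. Thus $\nu_k(M[S])=k\tau^*(M[S])\in\{0,k\}$. By Lemma 1, the packing game is totally balanced.

An optimal fractional cover $x$ of $M$ has $x(B)\le1/k$ for all $B\in\mathcal B$. Averaging gives $x(N_i)\le|N_i|/(kr)$ for $i=1,2$, and both bounds must be equalities. So every $r$-subset of $N_i$ has weight $1/k$. Since $|N_i|>r$, all entries of $x$ equal $1/(kr)$. Hence $\ell x$ is not integral, and $\tau_\ell(M)>\ell\tau^*(M)$. □

Our main result is that the range in Theorem 1 is exact.

**Theorem 4** *For a positive integer $k$, the following are equivalent.*

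1. *$k\le3$.*
2. *For every $A$, if $Game_k(A,\min)$ is totally balanced, then so is $Game_k(A,\max)$.*
3. *For every $A$, if $Game_k(A,\min)$ is totally balanced, then $Game_k(A,\max)$ has a nonempty core.*
4. *For every $A$, if $Game_k(A,\min)$ is totally balanced, then its core contains an integer vector.*

**Proof:** Statement 1 implies 2 by Theorem 1, and 2 clearly implies 3. By Lemma 1, the conclusions of 3 and 4 both say that $\nu_k(M)=k\tau^*(M)$. Theorems 5 and 6 below show that 4 fails for every $k\ge4$. □

## 5 Totally Balanced Covering Games without Integer Core Allocations

It is easy to force a fractional core allocation. The difficulty is to keep every subgame balanced at the same time. We use sets of $k+1$ players whose cost drops from $k+1$ to $k$ as soon as any one of them is covered from outside. These sets force the allocation in the whole game. In coalitions where they could cause a fractional cost, one of their members can be covered for free.

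### 5.1 Blocks and groups

Let $V$ be a finite set of players, and let a family of subsets of $V$, called *blocks*, have union $V$. Let some pairwise disjoint nonempty subsets of $V$, called *groups*, be given. We require each group to have at most $k$ elements and to lie in a block.

Extend each group $U$ to a set $\bar U$ of size $k+1$ by adding new *auxiliary* players. The *associated matrix* has a row for each player, including the auxiliary ones. Its columns are the blocks and all $k$-subsets of each $\bar U$. Adding the constraints of these $k$-subsets shows that every fractional $k$-packing satisfies

$$z(\bar U)\le k+1,\quad\text{with equality only if } z=1 \text{ on } \bar U. \tag{1}$$

A *position* consists of a collection of groups, called *active*, and a set $T\subseteq V$ disjoint from all active groups. The players in $T$ are *present*. For a given position we use the following terms.

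- A *cover* gives the blocks nonnegative weights that are multiples of $1/k$, so that each present player lies in blocks of total weight at least $1$. It *hits* a group if the blocks meeting that group have total weight at least $1$. Its *cost* is $k$ times its total weight, plus the number of active groups that it does not hit.
- An *allocation* is a vector $z\in\mathbb R_+^V$ with $z(F)\le k$ for every block $F$. It must take a constant value $z_U\in\{0,1\}$ on each active group $U$, and vanish outside $T$ and the active groups. Its *value* is $z(T)+\sum_U z_U$, summed over the active groups.
- The position is *solved* if some cover costs at most the value of some allocation.

We write covers as formal sums of blocks. Unspecified entries of an allocation are zero.

**Lemma 3** *If every position is solved, then the $k$-fold covering game of the associated matrix is totally balanced.*

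**Proof:** Let $R$ be a coalition. Declare $U$ active if $\bar U\subseteq R$. Call $U$ absorbed if it is not active and $R$ contains an auxiliary player of $\bar U$. Obtain $T$ from $R\cap V$ by removing all active and absorbed groups. Take a cover and an allocation that solve this position, and extend them as follows.

If $U$ is absorbed, give weight $1$ to a $k$-subset of $\bar U$ containing $R\cap\bar U$. Allocate $k$ to one auxiliary player in $R\cap\bar U$.

If $U$ is active and not hit, give weight $1/k$ to every $k$-subset of $\bar U$. If it is active and hit, choose nonnegative multiples $\lambda_u$ of $1/k$, for $u\in U$, that sum to $1$ and do not exceed the weight already covering $u$. Give weight $\lambda_u$ to $\bar U-\{u\}$. In both cases all of $\bar U$ is now covered. If $z_U=1$, allocate $1$ to each auxiliary player of $\bar U$. If $z_U=0$, allocate $k$ to one of them.

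For any other group, the constraints of the $k$-subsets of $\bar U$ hold because $U$ lies in a block.

We obtain a fractional cover $x$ of $R$ with $kx$ integral, and a fractional $k$-packing $z$ of $R$. The totals of $kx$ and $z$ exceed the original cost and value, respectively, by $k$ for each active or absorbed group. Hence $\tau_k(R)\le z(R)\le k\tau^*(R)$, and Lemma 1 applies. □

We shall also use the following *removal rule*. Let $f$ be a present player. Suppose that a block $F\ni f$ contains every player that shares a block with $f$ and is present or in an active group. Remove $F$ from $T$ and deactivate the groups meeting $F$. If the new position is solved, then so is the old one: add $F$ to the cover and put $z_f=k$.

### 5.2 The case $k\ge5$

The construction has two identical sides and a middle part. One *side* has the players $p,a_1,a_2,t,u,f,e_1,e_2$ and a set $B$ of $k-4$ further players. Its groups are $U=\{u,f\}\cup B$, $\{e_1\}$ and $\{e_2\}$. Its blocks are

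$$\begin{array}{ll}
P_0=\{p,a_1,a_2\}, & E_0=\{t,a_1,a_2\},\\
P_1=\{p,a_1,u\}, & E_1=\{t,a_1,u,e_1\},\\
P_2=\{p,a_2\}\cup B, & E_2=\{t,a_2,e_2\}\cup B,\\
P_3=\{p,u,f\}\cup B,\qquad & E_3=\{t,u\}\cup B.
\end{array}$$

The other side is a disjoint copy, written with primes. The *middle* has four new players $q,w,w',w_0$, the group $W=\{w,w',w_0\}$, and the blocks

$$Q_0=\{q,t,t'\},\quad Q_1=\{q,t,w\},\quad Q_2=\{q,t',w'\},\quad Q_3=\{q\}\cup W,$$

$$R_0=\{t,u,t',u'\},\quad R_1=\{t,u,w\},\quad R_2=\{t',u',w'\}.$$

Let $z^*$ equal $1$ on all groups and auxiliary players, let $z^*_q=k-3$, and on each side let

$$z^*_p=2,\qquad z^*_{a_1}=k-\tfrac72,\qquad z^*_{a_2}=z^*_t=\tfrac32 .$$

Every block has $z^*$-weight at most $k$. For $R_0$ this uses $k\ge5$.

A side meets the middle blocks only in $t$ and $u$. The next lemma summarizes a side by three integers. A *local* cover or allocation is one for the players, blocks and groups of a single side. A *supplied* player need not be covered, and $U$ counts as hit when $u$ is supplied.

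**Lemma 4** *For every position with $f,e_1,e_2\notin T$, there are integers $c$ and $0\le\alpha\le\beta\le k$ with the following properties.*

1. *When $\{t,u\}$, $\{t\}$ or nothing is supplied, there is a local cover of cost at most $c$, $c+\alpha$ or $c+\beta$, respectively.*
2. *For each integer $m$ with $0\le m\le\beta$, there is a local allocation of value $c+m$ with $z_t+z_u=m$. If $m\le\alpha$, it can be chosen with $z_t=0$.*
3. *If $\alpha<\beta$, then $\alpha\le1$, and there is a local allocation of value $c+\alpha+3/2$ with $z_t=3/2$ and $z_u=\alpha$.*

**Proof:** We may assume $t\in T$. Otherwise we use the result for $T\cup\{t\}$ and replace $\beta$ by $\alpha$.

Put $\varepsilon_i=1$ if $\{e_i\}$ is active and $\varepsilon_i=0$ otherwise. Let $\varepsilon=\max(\varepsilon_1,\varepsilon_2)$ and $\sigma=\min(\varepsilon_1,\varepsilon_2)$. Throughout this proof, $z_{e_i}=\varepsilon_i$ unless stated otherwise.

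If $T$ meets $B$, fix $b\in T\cap B$. All players of $B$ lie in the same blocks, so covering $b$ covers them all. Let $X$ be the set of present players among $a_1,a_2,b$.

**Case 1: $U$ is inactive, and one of the following holds.**

- $p\in T$, $X\not\supseteq\{a_1,b\}$, and $u,a_2$ are not both present.
- $p,u\notin T$ and $X=\emptyset$.

In the first situation, one block $P_i$ contains all present players of the side except $t$. Take this block, put $z_p=k$, and let $c=k+\varepsilon_1+\varepsilon_2$. In the second, take no block and let $c=\varepsilon_1+\varepsilon_2$.

Put $\alpha=0$ and $\beta=k-\varepsilon$. To cover $t$, add a block $E_i$ with $i\in\{1,2\}$ and $\varepsilon_i=\varepsilon$, at extra cost $\beta$. The allocation remains feasible with any $z_t\in[0,\beta]$. This proves all three properties.

**Case 2: $U$ is inactive, and Case 1 does not apply.**

Let $C$ be the cheaper of $P_1+E_2$ and $P_2+E_1$. It costs $2k+\sigma$. Suppose first that $u\in T$, and put $\beta=\alpha$. The table lists all possibilities. In each row, the first cover has cost $c$ and covers all present players except possibly $t$ and $u$. The second has cost $c+\alpha$ and covers $t$ and $u$ as well. The allocation, completed by $z_u=m$, is feasible and has value $c+m$ for $0\le m\le\alpha$.

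| $p\in T$ | $X$ | first cover | $c$ | second cover | $\alpha$ | allocation |
|---|---|---|---|---|---|---|
| yes | $\{a_2\}$, $\{a_1,a_2\}$, $\{a_2,b\}$ | $P_0$ or $P_2$ | $k+\varepsilon_1+\varepsilon_2$ | $C$ | $k-\varepsilon$ | $z_p=\varepsilon$, $z_{a_2}=k-\varepsilon$ |
| no | $\emptyset$ | none | $\varepsilon_1+\varepsilon_2$ | $E_1$ | $k-\varepsilon_1$ | no further entries |
| yes | $\supseteq\{a_1,b\}$ | $C$ | $2k+\sigma$ | $C$ | $0$ | $z_{a_1}=z_b=k-\sigma$, $z_p=z_{e_1}=z_{e_2}=\sigma$ |
| no | $\{a_1\}$ | $E_1$ | $k+\varepsilon_2$ | $E_1$ | $0$ | $z_{a_1}=k-\varepsilon_1$ |
| no | $\{b\}$ | $E_2$ | $k+\varepsilon_1$ | $E_3$ | $\varepsilon_2$ | $z_b=k-\varepsilon_2$ |
| no | $\{a_2\}$, $\{a_2,b\}$ | $E_2$ | $k+\varepsilon_1$ | $E_1+E_2$ | $k-\varepsilon_1$ | $z_{a_2}=k-\varepsilon_2$ |
| no | $\{a_1,a_2\}$ | $E_0$ | $k+\varepsilon_1+\varepsilon_2$ | $E_1+E_2$ | $k-\varepsilon_1-\varepsilon_2$ | $z_{a_1}=\varepsilon_2$, $z_{a_2}=k-\varepsilon_2$ |
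| no | $\supseteq\{a_1,b\}$ | $E_1+E_2$ | $2k$ | $E_1+E_2$ | $0$ | $z_{a_1}=k-\varepsilon_1$, $z_b=k-\varepsilon_2$ |

If $u\notin T$, the first two rows belong to Case 1. In the other rows the first cover contains $t$, so we keep $c$ and take $\alpha=\beta=0$.

**Case 3: $U$ is active.** Let $Y=T\cap P_0$.

Suppose that $Y$ is nonempty and does not contain both $a_1$ and $a_2$. Deactivate $U$ and use Case 1 or 2. All the covers can then be chosen to contain one of $P_1,P_2,E_1,E_2$, so they hit $U$. The same integers therefore work, with $z_U=0$.

Suppose that $Y=\{a_1,a_2\}$. Take $c=k+\varepsilon_1+\varepsilon_2$ and $\alpha=\beta=1$. Use the cover $E_0$ and the allocation $z_{a_1}=k-2$, $z_{a_2}=2$, $z_U=m$.

Finally, suppose that $Y=\emptyset$ or $Y=P_0$. Use $c$, $\beta$ and the covers of Case 1, but take $\alpha=1$. Property 1 holds because the block $E_i$ added to cover $t$ also hits $U$. The allocations of Case 1 remain available with $z_U=0$. The restriction of $z^*$ to the present players and active groups of the side gives property 3. Lowering its entry $z_t$ to $0$ gives the allocation required for $m=1$. □

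**Theorem 5** *For every $k\ge5$, there is a matrix $A$ with $7k+16$ rows such that $Game_k(A,\min)$ is totally balanced and some player pays exactly $3/2$ in every core allocation.*

**Proof:** Let $A$ be the matrix associated with the above system. There are seven groups and nine other players, so $A$ has $7(k+1)+9$ rows.

We show that every position is solved. Each of $f,e_1,e_2,f',e_1',e_2',w_0$ lies in only one block. By the removal rule, we may assume that none of them is present.

Apply Lemma 4 to both sides. By *levels* $m,m'$ we mean the local allocations of property 2, chosen with $z_t=0$ if $m\le\alpha$, and with $z_{t'}=0$ if $m'\le\alpha'$. For a cover we name only its middle blocks, and complete it by property 1. We subtract $c+c'$ from all costs and values.

**Case 1: $W$ is inactive.** Up to symmetry, the table lists all possibilities for $Z=T\cap\{q,w,w'\}$. In each row, choose levels within the stated bounds, with $m+m'$ as large as possible subject to $m+m'\le k$. The resulting allocation satisfies the seven middle constraints. Its value is the entry in the last column, and one of the listed covers costs at most this amount.

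| $Z$ | covers | bounds on $m,m'$ | middle allocation | value |
|---|---|---|---|---|
| $\emptyset$ | none; $R_0$ | $\beta,\ \beta'$ | zero | $\min(k,\beta+\beta')$ |
| $\{w\}$ | $R_1$ | $0,\ \beta'$ | $z_w=k$ | $k+\beta'$ |
| $\{q\}$ | $Q_0$; $Q_3+R_0$ | $\alpha,\ \alpha'$ | $z_q=k$ | $k+\min(k,\alpha+\alpha')$ |
| $\{q,w\}$ | $Q_1$; $Q_3+R_0$ | $\alpha,\ \beta'$ | $z_q=k-m'$, $z_w=m'$ | $k+\min(k,\alpha+\beta')$ |
| $\supseteq\{w,w'\}$ | $Q_3$; $Q_3+R_0$ | $\beta,\ \beta'$ | $z_w=k-m$, $z_{w'}=m$ | $k+\min(k,\beta+\beta')$ |

**Case 2: $W$ is active and $q\notin T$.** If $(\beta,\beta')=(k,0)$, the cover $R_1$ costs at most $k$. This is the value of levels $k,0$ with $z_W=0$. The case $(0,k)$ is symmetric.

Otherwise there are levels $m,m'\le k-1$ with $m+m'=\min(k,\beta+\beta')$. With $z_W=1$ they have value $1+\min(k,\beta+\beta')$. Either no middle block or $R_0$ gives a cover of at most this cost.

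**Case 3: $W$ is active and $q\in T$.** Suppose that $\alpha'=\beta'$. Both $Q_1$ and $Q_3+R_0$ hit $W$, and one of them costs at most $k+\min(k,\alpha+\alpha')$. The allocation in the row $Z=\{q\}$ has this value. The case $\alpha=\beta$ is symmetric.

Otherwise, use property 3 on both sides, and put $z_q=k-3$ and $z_W=1$. This vector is at most $z^*$ on every middle block, so it is feasible. Its value is $k+1+\alpha+\alpha'$, and the cover $Q_0$ costs at most this amount.

Thus the game is totally balanced by Lemma 3.

It remains to examine the core. The rows are partitioned into $P_0,P_0',Q_0$ and the seven extended groups. A fractional $k$-packing has weight at most $k$ on each of the first three sets, and at most $k+1$ on each of the others. The vector $z^*$ attains all these bounds. By Lemma 1, so does every core vector $z$, and by (1), $z=1$ on all groups.

Now $P_3$ gives $z_p\le2$, so $z_{a_1}+z_{a_2}\ge k-2$. Adding the constraints of $E_1$ and $E_2$ gives

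$$2z_t+(k-2)+(k-1)\le2k.$$

Hence $z_t\le3/2$, and likewise $z_{t'}\le3/2$. On the other hand, $Q_3$ gives $z_q\le k-3$, so $z_t+z_{t'}\ge3$. Therefore $z_t=3/2$. □

### 5.3 The case $k=4$

For $k=4$ the block $R_0$ would be overloaded. We therefore use a single side, shared by two players $t_1,t_2$, and allow half-integral covers.

The *upper* players are $p,a_1,a_2$ and the members of the group $U=\{r,b_0,b_1,b_2\}$. The *lower* players are $q,t_1,t_2$ and the members of the group $W=\{w_0,w_1,w_2\}$. There are three families of blocks:

- (P) $\{x,a_1,a_2\}$, $\{x,a_1,b_1\}$, $\{x,a_2,b_2\}$, $\{x,b_0,b_1,b_2\}$, for $x\in\{p,r\}$;
- (E) $\{t_j,a_1,b_1\}$, $\{t_j,a_2,b_2\}$, $\{t_j,b_1,b_2\}$, for $j\in\{1,2\}$;
- (Q) $\{x,t_1,t_2\}$, $\{x,t_1,w_1\}$, $\{x,t_2,w_2\}$, $\{x,w_1,w_2\}$, for $x\in\{q,b_1\}$, together with $\{q,w_0,w_1,w_2\}$.

**Lemma 5** *For $k=4$, every position of this system is solved.*

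**Proof:** By the removal rule, we may assume $w_0\notin T$. In Steps 1–4, $U$ is inactive.

**Step 1: reductions.** If $p,r\in T$, solve the position with all upper players removed. Then add $\{p,a_1,a_2\}+\{r,b_0,b_1,b_2\}$ to the cover and put $z_p=z_r=4$.

So we may assume that at most one of $p,r$ is present. They are interchangeable in the blocks, so assume $r\notin T$. If $b_0\in T$, the removal rule applies with $F=\{p,b_0,b_1,b_2\}$. Hence we may also assume $b_0\notin T$.

**Step 2: the upper players other than $b_1$.** Let $X=T\cap\{a_1,a_2,b_2\}$. Write $E_1,E_2,E_3$ for the three kinds of blocks in (E), in the order listed. The weight of each may be put on $j=1$ or $j=2$, or divided between them.

The table gives a cover of cost $c$ and assigns a *type* $0,1,2$ or $\Delta$. Let $h$ be the type, with $h=0$ for type $\Delta$. The table also gives an allocation of value $c-h\theta$, where $0\le\theta\le4$, and $\theta\le2$ for type $\Delta$. It satisfies (P) and (E) whenever $z_{b_1}=0$ and $z_{t_1},z_{t_2}\le\theta$.

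| $p\in T$ | $X$ | cover | $c$ | type | allocation |
|---|---|---|---|---|---|
| no | $\emptyset$ | none | 0 | 0 | zero |
| no | $\{a_1\}$ | $E_1$ | 4 | 1 | $z_{a_1}=4-\theta$ |
| no | $\{b_2\}$ | $E_3$ | 4 | 1 | $z_{b_2}=4-\theta$ |
| no | $\{a_2\}$, $\{a_2,b_2\}$ | $E_2$ | 4 | 1 | $z_{a_2}=4-\theta$ |
| no | $\{a_1,a_2\}$ | $\{p,a_1,a_2\}$ | 4 | $\Delta$ | $z_{a_1}=z_{a_2}=2$ |
| no | $\supseteq\{a_1,b_2\}$ | $E_1+E_2$ | 8 | 2 | $z_{a_1}=z_{b_2}=4-\theta$ |
| yes | $\not\supseteq\{a_1,b_2\}$ | one block containing $X\cup\{p\}$, and also $b_1$ if $a_2\notin X$ | 4 | 0 | $z_p=4$ |
| yes | $\supseteq\{a_1,b_2\}$ | $E_1+\{p,a_2,b_2\}$ | 8 | 1 | $z_{a_1}=z_{b_2}=4-\theta$, $z_p=\theta$ |

This cover supplies $t_1,t_2$ with total weight $h$ at no extra cost. In type $\Delta$ we may replace it by $\frac12(\{p,a_1,a_2\}+E_1+E_2)$ with $j=1$. This covers $t_1$ at extra cost $2$, and we call it *buying* $t_1$.

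**Step 3: the lower players.** We continue to ignore $b_1$. Let $D=T\cap\{t_1,t_2,w_1,w_2\}$. Put $\delta=1$ if $W$ is active and $\delta=0$ otherwise.

We complete the cover and give a lower allocation satisfying (Q). With $\theta=\max(z_{t_1},z_{t_2})$, the extra cost will equal the value of the lower allocation minus $h\theta$. There are two simple situations.

(a) Suppose that $q\notin T$ and that $D$ consists of at most $h$ of the players $t_1,t_2$. No further block is needed. Put $z_W=\delta$.

(b) Suppose that $T$ meets $\{q,w_1,w_2\}$, and that after discarding at most $h$ of $t_1,t_2$, the set $D$ lies in $\{t_1,w_1\}$, $\{t_2,w_2\}$ or $\{w_1,w_2\}$. Add the block formed by this pair and $q$. It hits $W$. Allocate $4$ to $q$ if $q$ is present, and otherwise to one present $w_i$.

Up to exchanging the indices $1,2$ of the lower players, the remaining possibilities are as follows. In the rows of type 1, the free weight is split equally between $t_1$ and $t_2$. In the last four rows $\delta=0$.

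| $D$ | type | addition to the cover | lower allocation | extra cost |
|---|---|---|---|---|
| $\{t_1\}$, with $q\notin T$ | 0 | $\{q,t_1,w_1\}$ | $z_{t_1}=4$ | $4$ |
| $\{t_1\}$, with $q\notin T$ | $\Delta$ | buy $t_1$ | $z_{t_1}=2$, $z_W=\delta$ | $2+\delta$ |
| $\{t_1,t_2\}$ | $0,\Delta$ | $\{q,t_1,t_2\}$ | $z_{t_1}=z_{t_2}=2$, $z_W=\delta$ | $4+\delta$ |
| $\{t_1,t_2\}$, with $q\notin T$ | 1 | $\frac12\{q,t_1,t_2\}$ | $z_{t_1}=z_{t_2}=2$, $z_W=\delta$ | $2+\delta$ |
| contains $t_1,w_2$, but not all four | 0 | $\{q,t_1,w_1\}+\{q,t_2,w_2\}$ | $z_{t_1}=z_{w_2}=4$ | $8$ |
| contains $t_1,w_2$, but not all four | $\Delta$ | buy $t_1$; add $\{q,t_2,w_2\}$ or $\{q,w_1,w_2\}$ | $z_{t_1}=2$, $z_{w_2}=4$ | $6$ |
| all four | $0,\Delta$ | $\{q,t_1,w_1\}+\{q,t_2,w_2\}$ | $2$ on all of $D$ | $8$ |
| all four | 1 | $\frac12\{q,t_1,t_2\}+\{q,w_1,w_2\}$ | $2$ on all of $D$ | $6$ |

This solves the position if $b_1\notin T$, or if $b_1$ is covered in the table of Step 2.

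**Step 4: $b_1$ is present and is not covered in that table.** Then either $c=0$, or $c=4$ and $a_2\in T$. Put $z_{b_1}=4$, and in the second situation also $z_{a_2}=4$. Call this allocation $\hat z$. It has value $c+4$.

If $q\in T$, add $\{q,t_1,w_1\}+\{b_1,t_2,w_2\}$ to the cover of Step 2, and add $z_q=4$ to $\hat z$. The cost and the value are both $c+8$.

If $q\notin T$, carry out Step 3 as though $q$ were present, and replace $q$ by $b_1$ in the added blocks. The result covers $b_1$ and has the same cost. If Step 3 gives $z_q=0$, keep the allocation. Otherwise we are in situation (b), the cost is $c+4$, and we use $\hat z$.

**Step 5: $U$ is active.** Let $Y=T\cap\{p,a_1,a_2\}$.

Suppose that $|Y|$ is $1$ or $2$. Solve the position with $U$ deactivated. Move any weight on $\{p,a_1,a_2\}$ to a block that contains $Y$ and meets $U$, namely $\{r,a_1,a_2\}$ or some $\{p,a_i,b_i\}$. Now every block of positive weight that meets $Y$ also meets $U$. Hence $U$ is hit, and the position is solved with $z_U=0$.

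Suppose that $|Y|$ is $0$ or $3$. With $U$ deactivated, the type is $0$. Take the solution of Steps 2 and 3. If Step 3 adds two blocks, or adds one block while $q\notin T$, replace $q$ by $b_1$ in one added block. This hits $U$ at no cost, and again $z_U=0$ suffices.

Otherwise Step 3 uses (a), or (b) with $z_q=4$, or the third row of its table with $q\in T$. Activating $U$ raises the cost by $1$, and we raise the value by $1$ as follows.

- Put $z_U=1$.
- If $|Y|=3$, replace $z_p=4$ by $z_p=1$ and $z_{a_1}=z_{a_2}=3/2$.
- In the third row, replace $z_{t_1}=z_{t_2}=2$ by $z_q=1$ and $z_{t_1}=z_{t_2}=3/2$.

All constraints (P), (E) and (Q) hold, so the position is solved. □

**Theorem 6** *There is a matrix $A$ with $16$ rows such that $Game_4(A,\min)$ is totally balanced and some player pays exactly $3/2$ in every core allocation.*

**Proof:** Take the associated matrix. Its game is totally balanced by Lemmas 3 and 5.

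The rows are partitioned into $\{p,a_1,a_2\}$, $\{q,t_1,t_2\}$, $\bar U$ and $\bar W$. On these sets a fractional $4$-packing has weight at most $4,4,5,5$, respectively. The vector equal to $3/2$ on $a_1,a_2,t_1,t_2$ and to $1$ elsewhere is feasible and attains all four bounds. Hence every core vector $z$ attains them, and $z=1$ on both groups by (1).

It follows that $z_p,z_q\le1$, so $z_{a_1}+z_{a_2}\ge3$ and $z_{t_1}+z_{t_2}\ge3$. The blocks (E) give $z_{a_i}+z_{t_j}\le3$ for all $i,j\in\{1,2\}$. All these inequalities must therefore be equalities, and the four entries equal $3/2$. □

This completes the proof of Theorem 4.

## 6 Conclusion

We have determined the multiplicities for which each duality theorem of [2] holds. Total balancedness passes from the $k$-fold covering game to the $k$-fold packing game, for all matrices, exactly when $k\le3$. Total balancedness of the $k$-fold packing game guarantees a nonempty core for the covering game exactly when $k=1$.

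Two questions remain. For a fixed $k\ge4$, is there an $\ell$ such that total balancedness of $Game_k(A,\min)$ always implies that of $Game_\ell(A,\max)$? Theorem 3 rules out such a statement in the other direction. Also, what is the best constant in Theorem 2? For $j=1$ and $k\ge4$, our results show that it is at least $1/2$ and less than $1$.
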